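# Learnt Gates Suffice: Recovering a trained ReLU network from its neural path kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Singh observed that one can discard the weights of a trained ReLU network, keep only the on/off states of its gates, and relearn the network with little loss of accuracy. The path expansion of the network does not explain this. It places the output in the space of the neural path kernel (NPK), but with a norm that diverges with the width and the input dimension.

This paper proves a form of their observation at every fixed depth, in the feature learning regime. Start from a Gaussian initialisation, let any algorithm move the neurons by a root mean square distance $R$, and add a small Gaussian perturbation. If the pre-activations remain of moderate size, then every linear read-out of every hidden layer is $\varepsilon$-close to a function of polynomially bounded norm for a fixed Hadamard power of the learnt NPK. The bound does not depend on the width, the input dimension or the data distribution. With one scalar weight per gate, and width at least the input dimension, no condition on the pre-activations is needed. In contrast, a kernel fixed before training can require a norm exponential in $\sqrt R$. The statement is false without the perturbation.

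## 1 Introduction

The ReLU activation factorises as $\chi(q)=q\cdot G(q)$, with gate $G(q)=\mathbb 1_{\{q>0\}}$. Recording only the gates reduces each neuron to one bit per input. In the experiments of [1], a convolutional network reaches $80.3\%$ on CIFAR-10. Retraining from scratch with its gates frozen gives $79.7\%$, whereas frozen random gates give $67.1\%$. The authors of [1] concluded that nearly everything a network learns is held in its gates.

| | |
|---|---|
| Goal | *To decide when the gates of a trained network suffice to relearn it.* |
| Claim A (Section 4) | *The learnt gates recover all the hidden features, at a cost free of width and dimension.* |
| Claim B (Section 5) | *A super-polynomial gain over fixed kernels must appear as a change in the gate overlaps.* |

**Notation:** Inputs are unit vectors in $\mathbb R^{d_{\rm in}}$, drawn from an arbitrary fixed distribution $\mathcal D$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2(\mathcal D)$. A kernel is identified with its integral operator on $L^2(\mathcal D)$, and $\preceq$ is the order on such operators. Products and powers of kernels are pointwise (Hadamard). The constant kernel is $\mathbf 1$, the identity operator is $\mathrm{Id}$, and $(f\otimes f)(x,x')=f(x)f(x')$. The reproducing kernel norm of $K$ is $\|\cdot\|_K$. At width $w$, $\operatorname{avg}_i$ means $\frac1w\sum_{i=1}^w$.

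### 1.1 Background: The Neural Path Kernel

The output of a network of depth $d$ is a sum over paths. Each term is a *neural path feature* (an input coordinate times the gates on the path) multiplied by a *neural path value* (the product of the weights on the path). The kernel of the path features is the NPK. It equals the input Gram kernel times the product, over layers, of the number of gates that are on for both inputs.

**Prior work** [1] shows that if the gates are frozen and the weights are redrawn independently, then the tangent kernel converges to a multiple of the NPK as the gates are replicated. This identifies the kernel used in retraining. It holds for good and bad gates alike, so it does not say whether the original network can be recovered.

The path expansion gives only a weak answer. Normalise the NPK to have a bounded diagonal. For Gaussian weights and a unit read-out, the path values then have squared norm of order $d_{\rm in}w^{d-2}$. The resulting sample bound is of the same order.

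**Open Question:** Can a trained network be relearnt from its gates with a number of examples that does not grow with its size?

### 1.2 Contributions

• The first step is an inequality for one trained layer (Theorem 3.1). The kernel of its activations is dominated by its gate kernel times the kernel of the previous layer, up to a small error and one extra function, the squared length of the previous layer. A second inequality recovers that function too.

• The second step iterates these inequalities (Theorem 4.1). A kernel method that sees only the input and the gates then competes with the network, and with every linear probe of its hidden layers (Corollaries 4.2 and 4.3). Nothing is assumed about the target function or the direction of the updates.

• The third step concerns the role of learning. A large gain over kernels forces the gate overlaps to move (Corollary 5.1). No kernel fixed in advance satisfies the theorem (Proposition 5.2), and the perturbation cannot be removed (Proposition 5.3).

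## 2 Trained Networks and Their Gate Kernels

### 2.1 Network and Training

The network is fully connected, with $d-1$ hidden layers of width $w$. The last column of each $\Theta_l$ holds the biases.

| | |
|---|---|
| Input | $h_0(x)=(x,1)$ |
| Pre-activations | $q_l(x)=\Theta_lh_{l-1}(x)$ |
| Gates | $G_{l,i}(x)=\mathbb 1_{\{q_{l,i}(x)>0\}}$ |
| Hidden features | $h_l(x)=\big(\chi(q_l(x))/\sqrt w,\ 1\big)$ |
| Output | $\hat y(x)=\langle a,h_{d-1}(x)\rangle$ |

Write $\Theta=(\Theta_1,\dots,\Theta_{d-1})$. Let $\gamma_v$ be the law under which all its entries are independent $\mathcal N(0,v)$.

**Definition 2.1.** Let $\kappa\ge1$ and $0<\sigma\le1$. Random weights are *$(\kappa,\sigma)$-trained* if $\Theta=U+\sigma\Xi$, where $\Xi\sim\gamma_1$ is independent of $U$, and
$$\mathrm{KL}(\mathrm{law}(U)\,\|\,\gamma_v)\le\kappa w\qquad\text{for some }v\in[1,4].$$

**Proposition 2.1.** Let $\Theta^0\sim\gamma_1$, $R\ge1$ and $0<\sigma\le 1$. Let $\Delta$ be any update with $\|\Delta\|_F\le R\sqrt w$. It may depend on $\Theta^0$, on the training data and on further randomness. If $\Xi\sim\gamma_1$ is independent of $(\Theta^0,\Delta)$, then $\Theta^0+\Delta+\sigma\Xi$ is $(R^2/\sigma^2,\ \sigma/\sqrt2)$-trained.

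**Remark:** In the tangent kernel regime, neurons move by $O(w^{-1/2})$. In the maximal-update scaling [2], a gradient step changes $\Theta_l$ by $O(\sqrt w)$ in Frobenius norm. A width-independent $R$ is therefore the scale of feature learning. It allows the features to change by a constant amount and a constant fraction of the gates to flip.

**Definition 2.2.** For $B\ge2$, consider the following conditions on every layer $l$.

(S1) $1+\operatorname{avg}_iq_{l,i}(x)^2\le B^2$ for $\mathcal D$-almost every $x$.

(S2) $\operatorname{avg}_i\mathbb E_x\,q_{l,i}(x)^4\le B^4$.

**Remark:** (S1) follows from bounds on the operator norms of the layers. (S2) prevents a few neurons from carrying a whole layer.

### 2.2 Kernels of Activations and Kernels of Gates

**Definition 2.3.** The *gate overlap* of layer $l$ is $\tau_l=\operatorname{avg}_i\mu_{l,i}\,G_{l,i}\otimes G_{l,i}$, in one of two settings.

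(i) *Plain:* $\mu_{l,i}=1$. The network is called *stable* if (S1) and (S2) hold.

(ii) *Weighted:* $\mu_{l,i}=1+\|q_{l,i}\|^2$. The network is called *stable* if (S1) holds.

Results hold in both settings unless one is named.

**Definition 2.4.** Let $\Sigma(x,x')=\langle x,x'\rangle$, $C_l(x,x')=\langle h_l(x),h_l(x')\rangle$ and $\rho_l(x)=|h_l(x)|^2$. The NPK and the *NPK with length inputs* are
$$H=(\mathbf 1+\Sigma)\prod_{l=1}^{d-1}(\mathbf 1+\tau_l),$$
$$H^\rho_0=\mathbf 1+\Sigma,\qquad H_l^\rho=\mathbf 1+\tau_l\,\big(H^\rho_{l-1}+\rho_{l-1}\otimes\rho_{l-1}\big).$$

**Remark:** In the plain setting, $H$ depends only on the input and the gates. Its top term $\Sigma\prod_l\tau_l$ is the kernel of [1] divided by $w^{d-1}$. The other terms count paths that start at a bias or skip layers. The kernel $H_l^\rho$ has no skips, but a path may start at a node holding $\rho_j(x)$. With one hidden layer, $\rho_0=2$ is just another bias.

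## 3 One Layer: From Activations to Gates

Put $\Psi_l=C_l+\rho_l\otimes\rho_l$.

**Theorem 3.1.** There is an absolute constant $c$ with the following property. Let $\Theta$ be $(\kappa,\sigma)$-trained, let $\eta,\delta\in(0,1)$, and suppose that
$$N=\Big(\frac{B\kappa}{\sigma\delta}\Big)^{c}\eta^{-4},\qquad w\ge N^3 .$$
For each layer $l$, outside an event of probability $\delta$, stability implies
$$C_l\preceq \mathbf 1+N\,\tau_l\Psi_{l-1}+\eta\,\mathrm{Id},\tag{1}$$
$$\rho_l\otimes\rho_l\preceq N\,(C_l+\tau_l\Psi_{l-1})\,\Psi_{l-1}+\eta\,\mathrm{Id}.\tag{2}$$

**Remark:** The identity $\chi(\langle\theta,h\rangle)=G\,\langle\theta,h\rangle$ gives (1) with $N$ equal to the largest squared row norm. This is of order $w$ after the first layer. The proof uses that identity only on a few principal directions of $h_{l-1}$.

On the remaining directions, the trained weights act on typical inputs almost like fresh Gaussians. Integration by parts turns their contribution into a squared length times the *derivative* of the smoothed gate. This derivative is itself a linear read-out of the gates, whose coefficients are the entries of the perturbation $\Xi$. The recovered path values are thus different from the original ones.

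## 4 Learning with Fixed Learnt Gates

**Theorem 4.1 (Learnt gates suffice).** There are an absolute constant $c$ and constants $c_d$, depending only on the depth, with the following property. Let $\Theta$ be $(\kappa,\sigma)$-trained, let $\varepsilon,\delta\in(0,1)$, and put $A=dB\kappa/(\sigma\delta)$. Make either of the following choices.

(i) *Gates and lengths:* $K_l=H^\rho_l$ and $N=(A/\varepsilon)^{c\,5^d}$.

(ii) *Gates alone:* $K_l=H^p$ with $p=2^{d-1}$, and $N=(A/\varepsilon)^{c_d}$.

If $w\ge N^3$, then outside an event of probability $\delta$, stability implies
$$C_l\preceq N\,K_l+\varepsilon^2\,\mathrm{Id}\qquad\text{for all }l=1,\dots,d-1.\tag{3}$$

**Corollary 4.2.** Suppose the network is stable and (3) holds.

(i) For every layer $l$ and every vector $a$, there is a function $g$ with
$$\|g-\langle a,h_l\rangle\|\le\varepsilon|a|,\qquad\|g\|_{K_l}\le\sqrt N\,|a| .$$

(ii) Take any labelled distribution with input marginal $\mathcal D$, and any $1$-Lipschitz loss with finite risk. Minimise the empirical risk on $n$ fresh examples over $\{\|g\|_{K_l}\le r\sqrt N\}$. The expected risk of the minimiser is at most
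$$\min_{|a|\le r}\mathrm{Risk}(\langle a,h_l\rangle)+r\varepsilon+2r\sqrt{Nb/n},$$
where $b=\operatorname{ess\,sup}_xK_l(x,x)\le B^{O_d(1)}$.

The next statement has no stability hypothesis, and it recovers the trained network as it was before the perturbation.

**Corollary 4.3 (Any training algorithm).** Fix $d$, and let $d_{\rm in}\le w$. Let $\Theta^0,\Delta,R$ be as in Proposition 2.1. Let $\hat y$ be the network with weights $\Theta^0+\Delta$ and any read-out with $|a|\le R$. For $\varepsilon,\delta\in(0,1)$, there are $\sigma$ and $N$, with $1/\sigma$ and $N$ polynomial in $R/(\varepsilon\delta)$, such that the following holds for $w\ge N^3$. With probability at least $1-\delta$, the weighted NPK $H$ of $\Theta^0+\Delta+\sigma\Xi$ admits a function $g$ with
$$\|g-\hat y\|\le\varepsilon,\qquad\|g\|^2_{H^p}\le N .$$

• **Size of the network.** Neither $w$ nor $d_{\rm in}$ enters $N$. For a network with Gaussian-sized weights, this replaces the factor $d_{\rm in}w^{d-2}$ of the path expansion.

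• **All the features are recovered.** The event in (3) does not depend on the read-out or the labels. The same gates therefore serve any new task that a linear probe of a hidden layer can solve. This justifies Claim A.

• **The training set.** After conditioning on the training set, one may take $\mathcal D$ to be its empirical distribution. If the network fits the labels $y$, Lemma A.1 gives $\big(y,(K_{d-1}+\frac{\varepsilon^2}N\mathrm{Id})^{-1}y\big)\le N|a|^2$, for any number of examples. This is a regularised analogue of the quantity $y^\top\widehat H^{-1}y$ that was seen to fall during training in [1].

• **Scope.** The degree of the polynomial grows rapidly with the depth. Beyond one hidden layer, the theorem uses either the lengths $\rho_l$ or a power of the NPK. Corollary 4.2(ii) uses fresh examples, whereas the experiments of [1] reuse the training set.

## 5 Role of Gate Learning and of the Perturbation

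Let $\tau_l^\circ$ and $H^\circ$ be the plain overlaps and the NPK of any reference network of the same depth, for instance the network at initialisation.

**Corollary 5.1.** In the plain setting, suppose (3) holds with $K_l=H^p$. Suppose that for some $l$ and some $|a|\le1$, the function $\langle a,h_l\rangle$ is farther than $2\varepsilon$ from every $g$ with $\|g\|^2_{(H^\circ)^p}\le N$. Then
$$\sum_{j=1}^{d-1}\|\tau_j-\tau^\circ_j\|_{L^2(\mathcal D\otimes\mathcal D)}\ \ge\ \frac{\varepsilon^2}{p\,2^{dp}\,N}.$$

The right side does not depend on the width. A stable network whose gate overlaps change by $o(1)$ can therefore be matched by a fixed kernel with polynomially many examples. This justifies Claim B.

The next proposition shows that much larger gains are possible within the class covered by Theorem 4.1. Its lower bound is the standard parity argument (see [12, 13]).

**Proposition 5.2.** Let $d=2$, let $\mathcal D$ be uniform on $\{\pm m^{-1/2}\}^m$, and let $w$ be a multiple of $2m+1$. For each parity $\pi_J$, $J\subseteq\{1,\dots,m\}$, there are an update with $R=O(m^2)$ and a read-out with $|a|\le1$ such that the following holds. With $\sigma=1$, and with probability at least $0.9$, the network is stable with $B=O(m^2)$ and $\|\hat y-\pi_J\|\le\frac14$.

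On the other hand, let $K$ be any fixed kernel with $K(x,x)\le1$. For at least half of the sets $J$, every $g$ with $\|g-\pi_J\|\le\frac12$ has $\|g\|_K^2\ge2^{m-3}$.

So the learnt gates need squared norm $\mathrm{poly}(R)$, while a fixed kernel needs $2^{\Omega(\sqrt R)}$.

**Proposition 5.3 (The perturbation is needed).** For every $p\ge1$, there are $\varepsilon_p>0$ and a sequence of distributions and networks with the following properties. They have $d=2$, $d_{\rm in}=w\to\infty$, $|a|=1$ and unperturbed weights $\Theta^0+\Delta$. With probability tending to one, $\|\Delta\|_F\le3\sqrt w$ and the network is stable with $B=10$. Nevertheless, in the plain setting,
$$\inf\{\|g\|_{H^p}:\|g-\hat y\|\le\varepsilon_p\}\to\infty\quad\text{in probability}.$$

## 6 Related Work

**Gates:** The NPK, the frozen-gate experiments and the thesis studied here are due to Lakshminarayanan and Singh [1]. Fiat et al. [3] separated gates from weights for one hidden layer. Göring et al. [4] argue that sign patterns are informationally sufficient for a range of activations. For two-layer networks with weight decay, Dwaraknath et al. [5] identify the optimal gated model with a kernel method whose kernel is an optimally weighted sum of gate kernels. That is the closest theorem we know of, and it concerns global optima at depth two. Theorem 4.1 covers every fixed depth, assumes no optimality, and keeps the large random part of the weights.

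**Kernels after training:** Long [6] studied the tangent kernel of a trained network empirically. That kernel contains the last hidden features by construction. The NPK does not, which is why (3) needs a proof.

**Structure of trained weights:** The picture of a few learnt directions over a Gaussian bulk appears in analyses of the first gradient steps of two-layer networks [7, 8]. A related model for deep networks is that of Guth et al. [9]. Step 1 of the proof of Theorem 3.1 obtains a version of this picture from Talagrand's inequality [10], in the spirit of Eldan's decompositions of measures of low complexity [11]. Adding Gaussian noise to obtain a relative entropy bound is a standard PAC-Bayes device [14].

## 7 Conclusion

At every fixed depth, a wide, stable and slightly perturbed ReLU network in the feature learning regime can be relearnt from its gates, with a number of examples independent of its width and input dimension. This holds whatever algorithm trained it. It remains open whether the exponent can be made polynomial in the depth, and whether the first power of the NPK suffices without length inputs.

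## 8 Broader Impact

This work is theoretical. It suggests that releasing the activation patterns of a model can reveal nearly as much as releasing its hidden features.

# Appendix

## A Standard Facts

Let $Z\sim\mathcal N(0,vI)$ in any finite dimension.

*Transport inequality* [10]. A random vector $X$ can be coupled with $Z$ so that $\mathbb E|X-Z|^2\le2v\,\mathrm{KL}(\mathrm{law}(X)\,\|\,\mathrm{law}(Z))$.

*Poincaré inequality.* For Lipschitz $F$, $\operatorname{Var}F(Z)\le v\,\mathbb E|\nabla F(Z)|^2$.

*Stein's identity.* In dimension one, $\mathbb E[ZF(Z)]=v\,\mathbb EF'(Z)$ for Lipschitz $F$.

*Averaging.* For independent $X_1,\dots,X_w$ in a Hilbert space, $\mathbb E\|\operatorname{avg}_i(X_i-\mathbb EX_i)\|^2\le w^{-1}\operatorname{avg}_i\mathbb E\|X_i\|^2$. For kernels we use the Hilbert–Schmidt norm, which bounds the operator norm.

**Lemma A.1.** Let $C,K,J$ be positive semidefinite kernels of finite rank, with $C\preceq NK+\eta\,\mathrm{Id}$ and $\eta>0$.

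(i) If $J(x,x)\le b$ almost everywhere, then $CJ\preceq NKJ+\eta b\,\mathrm{Id}$.

(ii) If $C(x,x')=\langle h(x),h(x')\rangle$ and $f=\langle a,h\rangle$, then $(f,(NK+\eta\,\mathrm{Id})^{-1}f)\le|a|^2$. Moreover, some $g$ satisfies $\|g\|_K^2\le N|a|^2$ and $\|f-g\|^2\le\eta|a|^2$.

*Proof.* (i) Write $J=\sum_jg_j\otimes g_j$. Given a test function $f$, apply the hypothesis to each $fg_j$ and sum over $j$.

(ii) Let $u=(NK+\eta\,\mathrm{Id})^{-1}f$. Then $(u,f)^2\le|a|^2(u,Cu)\le|a|^2(u,f)$, so $(u,f)\le|a|^2$. For $g=NKu$, we have $\|g\|_K^2/N+\|f-g\|^2/\eta=(u,f)$. ∎

The argument for (i) also shows that multiplying by a positive semidefinite kernel preserves $\preceq$.

## B Proofs of Technical Results

**Proof of Proposition 2.1**

Write $\sigma\Xi=\frac\sigma{\sqrt2}(\Xi'+\Xi'')$ with $\Xi',\Xi''$ independent standard Gaussians, and put $U=\Theta^0+\Delta+\frac\sigma{\sqrt2}\Xi'$. Given $(\Theta^0,\Delta)$, the relative entropy of $U$ with respect to $\mathcal N(\Theta^0,\frac{\sigma^2}2I)$ is $\|\Delta\|_F^2/\sigma^2$. The mixture of these reference laws is $\gamma_{1+\sigma^2/2}$. Joint convexity of relative entropy gives the claim. ∎

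### B.1 Proof of Theorem 3.1

**Notation:** Fix $l$. Write $h=h_{l-1}$, $\rho=\rho_{l-1}$ and $\Psi=\Psi_{l-1}$, and drop the index $l$ from $q_i,G_i,\mu_i,\tau$. Let $\mathcal F$ be generated by $(U_j,\Xi_j)_{j<l}$, so that $h$ is $\mathcal F$-measurable.

Stability implies the $\mathcal F$-measurable event that $|h|\le B$ almost everywhere. All expectations $\mathbb E$ over the weights are restricted to this event. The last coordinate of $h$ is $1$, so $|h|\ge1$. We write $X\lesssim Y$ if $X\le(B\kappa/\sigma)^{c'}Y$ for an absolute constant $c'$.

Fix $k\ge1$ with $w\ge k^5$. Let $P$ be the projection onto the eigenvectors of $\mathbb E_x[hh^\top]$ with eigenvalue at least $1/k$, and put $h_\perp=(I-P)h$. Then $\operatorname{rank}P\le kB^2$. For every vector $u$ and function $f$,
$$|Pu|^2\le k\|\langle u,h\rangle\|^2,\qquad\|\langle u,h_\perp\rangle\|^2\le\frac{|u|^2}k,\qquad|\mathbb E_x[fh_\perp]|^2\le\frac{\|f\|^2}k.\tag{4}$$
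Let $u_i$ and $\xi_i$ be the rows of $U_l$ and $\Xi_l$. Define the following functions of $x$:
$$t_i=\langle Pu_i,h\rangle,\qquad y_i=\langle u_i,h_\perp\rangle,\qquad\bar q_i=t_i+y_i,$$
$$\beta=v|h_\perp|^2+\sigma^2\rho=(v+\sigma^2)\rho-v|Ph|^2 .$$
Thus $q_i=\bar q_i+\sigma\langle\xi_i,h\rangle$. Since $P$ is a spectral projection, $\|t_i\|\le\|\bar q_i\|$.

**Step 1: The weights outside $P$ can be resampled.**

Since $\Xi$ is independent of $U$, the chain rule bounds the expected relative entropy of $\mathrm{law}(U_l\mid\mathcal F)$ by $\kappa w$. Given $\mathcal F$, the Gaussian reference law makes $U_lP$ and $U_l(I-P)$ independent. Let $\mathcal G$ be generated by $\mathcal F$ and $U_lP$. A second use of the chain rule gives the same bound for $\mathrm{law}(U_l(I-P)\mid\mathcal G)$.

Apply the transport inequality conditionally on $\mathcal G$, using independent auxiliary randomness. This gives a matrix $U'$ whose rows $u_i'$ are independent $\mathcal N(0,v(I-P))$ given $\mathcal G$, with
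$$\mathbb E\|U_l(I-P)-U'\|_F^2\le2v\kappa w.\tag{5}$$
The matrix $\Xi_l$ is independent of $(\mathcal F,U_l,U')$. Put $y_i'=\langle u_i',h_\perp\rangle$ and $b_i=y_i-y_i'$. By (4) and (5),
$$\mathbb E\operatorname{avg}_i\|b_i\|^2\lesssim1/k.\tag{6}$$

Coupling the whole of $U_l$ to a Gaussian matrix, given $\mathcal F$, similarly yields
$$\mathbb E\operatorname{avg}_i\|\bar q_i\|^2\le2vB^2+4v\kappa B^2\lesssim1.\tag{7}$$

**Step 2: An approximate Stein identity.**

Let $\Phi$ be the standard normal distribution function. For each $x$, put $\psi(s)=\Phi(s/(\sigma|h(x)|))$. Then $|\psi'|\le1/\sigma$ and $|\psi''|\le1/\sigma^2$. Define
$$r(t,y)=y\,\psi(t+y)-v|h_\perp|^2\psi'(t+y),\qquad r_i=r(t_i,y_i),\qquad r_i'=r(t_i,y_i').$$
We claim that
$$\mathbb E\,\|\operatorname{avg}_ir_i\otimes r_i\|_{\rm op}\lesssim k^{-1/2}.\tag{8}$$

Pointwise, $|r_i-r_i'|\le(1+vB^2/\sigma^2)|b_i|+|y_i'|\min(1,|b_i|/\sigma)$. Hence $|r_i-r_i'|^2\lesssim b_i^2+(y_i')^2|b_i|$. Each $y_i'(x)$ is conditionally Gaussian with variance at most $vB^2$. Cauchy–Schwarz and (6) therefore give
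$$\mathbb E\operatorname{avg}_i\|r_i-r_i'\|^2\lesssim k^{-1/2}.$$

Given $\mathcal G$, the $r_i'$ are independent, and each $r_i'(x)$ has mean zero by Stein's identity. For a fixed $f$, the gradient of $(f,r_i')$ in $u_i'$ is $\mathbb E_x[f\,\partial_yr\,h_\perp]$, and $|\partial_yr|\lesssim1+|y_i'|$. The Poincaré inequality and (4) give
$$\mathbb E[(f,r_i')^2\mid\mathcal G]\le\frac vk\,\mathbb E_x\big[f^2\,\mathbb E[(\partial_yr)^2\mid\mathcal G]\big]\lesssim\frac{\|f\|^2}k .$$
Also $\mathbb E[\|r_i'\|^4\mid\mathcal G]\lesssim1$. By averaging, $\mathbb E\|\operatorname{avg}_ir_i'\otimes r_i'\|_{\rm op}\lesssim k^{-1}+w^{-1/2}$. Claim (8) now follows from
$$r_i\otimes r_i\preceq2\,r_i'\otimes r_i'+2\,(r_i-r_i')\otimes(r_i-r_i').$$

**Step 3: One neuron is dominated by its gate.**

Call $i$ *light* if $\|\bar q_i\|^2\le k$, and *heavy* otherwise. This does not depend on $\Xi_l$. Let $\mathbb E_\xi$ average over $\Xi_l$ alone. Gaussian integration gives
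$$\mathbb E_\xi G_i=\psi(\bar q_i),\qquad\mathbb E_\xi[G_i\,\xi_i]=\sigma\psi'(\bar q_i)\,h.\tag{9}$$
Since $\chi(q_i)=G_iq_i$, it follows that
$$\mathbb E_\xi\chi(q_i)=\bar q_i\psi(\bar q_i)+\sigma^2\rho\,\psi'(\bar q_i)=t_i\psi(\bar q_i)+\beta\,\psi'(\bar q_i)+r_i.\tag{10}$$

Fix a light $i$ and a test function $f$. Put
$$F=(f,\chi(q_i)),\qquad V=\mathbb E_x[fG_ih],\qquad S=\mathbb E_x[fG_i\rho].$$
Then $|V|^2+S^2$ is the quadratic form of the kernel $(G_i\otimes G_i)\Psi$ at $f$. As a function of $\xi_i$, $F$ is Lipschitz, with gradient $\sigma V$ almost everywhere. So $\operatorname{Var}_\xi F\le\sigma^2\,\mathbb E_\xi|V|^2$.

To bound the mean, let $\xi_{i,*}$ be the last coordinate of $\xi_i$. By (9),
$$\psi'(\bar q_i)=\sigma^{-1}\mathbb E_\xi[G_i\xi_{i,*}],\qquad|Ph|^2\psi'(\bar q_i)=\sigma^{-1}\mathbb E_\xi[G_i\langle P\xi_i,h\rangle].$$
Substituting these into (10) gives
$$\mathbb E_\xi F=\langle Pu_i,\mathbb E_\xi V\rangle+\frac{v+\sigma^2}\sigma\,\mathbb E_\xi[\xi_{i,*}S]-\frac v\sigma\,\mathbb E_\xi\langle P\xi_i,V\rangle+(f,r_i).$$
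Here $|Pu_i|^2\le k^2$ by (4), and $\mathbb E_\xi|P\xi_i|^2\le kB^2$. Apply Cauchy–Schwarz to each term and add the variance. Since $f$ is arbitrary, there is a deterministic $N_1\lesssim k^2$ such that
$$\mathbb E_\xi[\chi(q_i)\otimes\chi(q_i)]\preceq N_1\,\mathbb E_\xi[G_i\otimes G_i]\,\Psi+4\,r_i\otimes r_i.\tag{11}$$

**Step 4: Summing over the neurons.**

Sum (11) over light $i$ and divide by $w$. We then remove $\mathbb E_\xi$ from both sides by averaging. On the left, $\mathbb E_\xi\|q_i\|^4\lesssim k^2$, so the expected error in operator norm is $\lesssim k/\sqrt w$. On the right, $|\Psi|\le B^2+B^4$ pointwise, so it is $\lesssim k^2/\sqrt w$. Using (8), $\mu_i\ge1$ and $w\ge k^5$, we obtain
$$\frac1w\sum_{i\text{ light}}\chi(q_i)\otimes\chi(q_i)\preceq N_1\tau\Psi+e_1\mathrm{Id},\qquad e_1\ge0,\quad\mathbb Ee_1\lesssim k^{-1/2}.$$

Let $\lambda$ be the fraction of heavy neurons. By (7), $\mathbb E\lambda\lesssim1/k$.

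*Plain setting.* By (S2) and Cauchy–Schwarz, the heavy neurons contribute an operator of trace at most $B^2\sqrt\lambda$.

*Weighted setting.* Put $\theta_i=u_i+\sigma\xi_i$, and split
$$\chi(q_i)=G_i\langle P\theta_i,h\rangle+G_i\langle\theta_i,h_\perp\rangle .$$
By (4), $|P\theta_i|^2\le k\mu_i$. So the tensor square of the first term is at most $k\mu_i(G_i\otimes G_i)C_{l-1}$. For the second term,
$$\frac1w\sum_{i\text{ heavy}}\|\langle\theta_i,h_\perp\rangle\|^2\le2\operatorname{avg}_i\|b_i\|^2+2\sqrt\lambda\,\Big(\operatorname{avg}_i\|y_i'+\sigma\langle\xi_i,h_\perp\rangle\|^4\Big)^{1/2}.$$
The right side has expectation $\lesssim k^{-1/2}$.

In both settings, stability therefore implies
$$C_l\preceq\mathbf 1+(N_1+2k)\,\tau\Psi+e_2\,\mathrm{Id},\qquad e_2\ge0,\quad\mathbb Ee_2\lesssim k^{-1/2}.\tag{12}$$

**Step 5: The length of the layer.**

Put $\zeta_i=\chi(q_i)(q_i-t_i)-\beta G_i$, $\ \bar\zeta=\operatorname{avg}_i\zeta_i$ and $\bar G=\operatorname{avg}_iG_i$. Since $\chi(q)^2=\chi(q)\,q$,
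$$\rho_l=1+\operatorname{avg}_it_i\chi(q_i)+(v+\sigma^2)\rho\,\bar G-v|Ph|^2\bar G+\bar\zeta.\tag{13}$$

We first show that $\bar\zeta$ is small. Define $q_i',G_i',\zeta_i',\bar\zeta'$ by replacing $y_i$ with $y_i'$. Given $\mathcal G$, the variables $q_i'(x)-t_i(x)$ are independent $\mathcal N(0,\beta(x))$. So $\zeta_i'(x)$ has mean zero by Stein's identity, and its second moment is $\lesssim1+t_i(x)^2$. By averaging and (7), $\mathbb E\|\bar\zeta'\|^2\lesssim1/w$.

Let $D=(\operatorname{avg}_ib_i^2)^{1/2}$ and $Y=(\operatorname{avg}_i(q_i'-t_i)^2)^{1/2}$. We have
$$\zeta_i-\zeta_i'=\chi(q_i)\,b_i+(\chi(q_i)-\chi(q_i'))(q_i'-t_i)-\beta(G_i-G_i').$$
Under (S1), this gives the pointwise bound
$$|\bar\zeta-\bar\zeta'|\le BD+DY+\beta\operatorname{avg}_i|G_i-G_i'| .$$
We bound the three terms in turn.

- By (6), $\mathbb E\|D\|^2\lesssim1/k$.
- Pointwise, $D\le D_*:=B\|U_l(I-P)-U'\|_F/\sqrt w$. Hence $\|DY\|^2\le D_*\|D\|\,\|Y^2\|$. We have $\mathbb ED_*^2\lesssim1$ by (5), and $\mathbb E\|Y^2\|^2\lesssim1$. Hölder's inequality gives $\mathbb E\|DY\|\lesssim k^{-1/4}$.
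- The variables $q_i$ and $q_i'$ share a Gaussian summand of variance at least $\sigma^2$, so $\mathbb E_\xi|G_i-G_i'|\le|b_i|/\sigma$. Since $\operatorname{avg}_i|G_i-G_i'|\le1$, it follows that $\mathbb E\|\operatorname{avg}_i|G_i-G_i'|\|^2\lesssim k^{-1/2}$.

So stability implies $\|\bar\zeta\|\le e_3$, where $\mathbb Ee_3\lesssim k^{-1/4}$.

For the other terms of (13), recall that a linear function $g=\langle M,\phi\rangle$ of a feature map $\phi$ satisfies $g\otimes g\preceq|M|^2K_\phi$, where $K_\phi$ is the kernel of $\phi$.

- The function $\operatorname{avg}_it_i\chi(q_i)$ is bilinear in $(h_l,h)$, with matrix $U_lP/\sqrt w$. By (4), its tensor square is at most $k\,e_4\,C_lC_{l-1}$, where $e_4=\operatorname{avg}_i\|\bar q_i\|^2$.
- We have $\bar G\otimes\bar G\preceq\tau$.
- The function $|Ph|^2=\langle P,hh^\top\rangle$ has tensor square at most $kB^2C_{l-1}^2$.

The tensor square of a sum of five functions is at most five times the sum of their tensor squares. Also $\mathbf 1\preceq C_l$ and $\mathbf 1\preceq C_{l-1}\preceq\Psi$. Hence, for some deterministic $N_2\lesssim k$,
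$$\rho_l\otimes\rho_l\preceq N_2(1+e_4)\,(C_l+\tau\Psi)\Psi+5e_3^2\,\mathrm{Id}.\tag{14}$$

**Step 6: Choice of $k$.**

By Markov's inequality, outside an event of probability $\delta$, stability implies
$$e_2\lesssim\frac{k^{-1/2}}\delta,\qquad e_3^2\lesssim\frac{k^{-1/2}}{\delta^2},\qquad e_4\lesssim\frac1\delta .$$
Take $k=(B\kappa/(\sigma\delta))^{c''}\eta^{-2}$, with $c''$ a large absolute constant. The error terms in (12) and (14) are then at most $\eta$. For $c$ large enough, $N$ exceeds $k^2$ and both leading coefficients. In particular, $w\ge N^3$ implies $w\ge k^5$. This proves (1) and (2). ∎

### B.2 Proof of Theorem 4.1

(i) Let $N(\eta)$ be the constant of Theorem 3.1 at failure probability $\delta/d^2$. Define
$$\eta_0=\varepsilon^2,\qquad\eta_{j+1}=\frac{\eta_j}{2B^2N(\eta_j/2)} .$$
Fix $l$. For $j=0,\dots,l-1$, apply (1) to layer $l-j$ with accuracy $\eta_j/2$. Over all $l$, this makes at most $d^2$ applications.

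On a stable network, every overlap has diagonal at most $B^2$. By Lemma A.1(i), if $C_{l-j-1}\preceq M H^\rho_{l-j-1}+\eta_{j+1}\mathrm{Id}$ with $M\ge1$, then
$$C_{l-j}\preceq M\,N(\eta_j/2)\,H^\rho_{l-j}+\eta_j\,\mathrm{Id}.$$
Starting from $C_0=H_0^\rho$, we obtain (3) with constant $\prod_{j<l}N(\eta_j/2)\le1/\eta_l$. Finally, $\eta_{j+1}\ge\eta_j^5/A^{c'}$ for an absolute $c'$. Hence $1/\eta_l\le(A^{c'}/\varepsilon^2)^{5^l}$.

(ii) For random positive semidefinite kernels, write $X\lhd Y$ if there is a constant $c'$, depending only on $d$, with the following property. For all $\eta,\delta\in(0,1)$, put $M=(B\kappa/(\sigma\eta\delta))^{c'}$. If $w\ge M^3$, then outside an event of probability $\delta$, stability implies $X\preceq MY+\eta\,\mathrm{Id}$.

This relation has three closure properties.

- It is preserved by sums.
- It is transitive: use the first relation at accuracy $\eta/2$, with constant $M$, and the second at accuracy $\eta/(2M)$.
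- By Lemma A.1(i), it is preserved on multiplying both sides by a positive semidefinite kernel whose diagonal is at most $B^{O_d(1)}$ on stable networks. All the kernels below have this property.

We show by induction that $\Psi_l\lhd H^{p_l}$, where $p_l=2^{l+1}-1$. For $l=0$, we have $\Psi_0=5\cdot\mathbf 1+\Sigma\preceq5H$.

Suppose that $\Psi_{l-1}\lhd H^{s}$ with $s=p_{l-1}$. Since $\mathbf 1\preceq H$ and $\tau_l\preceq H$, inequality (1) gives
$$C_l\lhd\mathbf 1+\tau_l\Psi_{l-1}\lhd H^{s+1}.$$
Inequality (2) then gives
$$\rho_l\otimes\rho_l\lhd(C_l+\tau_l\Psi_{l-1})\Psi_{l-1}\lhd H^{s+1}\Psi_{l-1}\lhd H^{2s+1}.$$
This completes the induction. It also shows that $C_l\lhd H^{2^l}\preceq H^p$ for $l\le d-1$. A union bound over the layers finishes the proof. ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 4.2**

Part (i) is Lemma A.1(ii). For (ii), part (i) provides a function in the ball whose risk is within $r\varepsilon$ of the best read-out. The ball has Rademacher complexity at most $r\sqrt{Nb/n}$. By symmetrisation and contraction, the expected excess risk of the empirical minimiser over the ball is at most twice this. ∎

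**Proof of Corollary 4.3**

With probability at least $1-2de^{-w/8}$, every $\Theta_l^0$ and every $\Xi_l$ has operator norm at most $3\sqrt w$. On this event, the perturbed network satisfies
$$(1+|q_l|^2/w)^{1/2}\le(R+7)|h_{l-1}| .$$
So (S1) holds with $B=2(R+7)^{d-1}$.

Let $\tilde h_l$ be the features of the unperturbed network. On the same event,
$$|h_l-\tilde h_l|\le(R+3)|h_{l-1}-\tilde h_{l-1}|+3\sigma|h_{l-1}| .$$
Hence $|h_{d-1}-\tilde h_{d-1}|\le\sigma dB$. With $\sigma=\varepsilon/(2RdB)$, the two outputs differ by at most $\varepsilon/2$.

Now apply Proposition 2.1, then Theorem 4.1(ii) in the weighted setting with accuracy $\varepsilon/(2R)$ and failure probability $\delta/2$, and then Corollary 4.2(i). Enlarge $N$ by the factor $R^2$, and further if necessary so that $2de^{-w/8}\le\delta/2$. ∎

**Proof of Corollary 5.1**

Pointwise, $|H^p-(H^\circ)^p|\le p\,2^{dp}\sum_j|\tau_j-\tau_j^\circ|$. If the conclusion failed, we would have $\|H^p-(H^\circ)^p\|_{\rm op}\le\varepsilon^2/N$. Then $C_l\preceq N(H^\circ)^p+2\varepsilon^2\mathrm{Id}$, and Lemma A.1(ii) would contradict the hypothesis. ∎

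### B.4 Proofs of the Lower Bounds

**Proof of Proposition 5.2**

The parity $\pi_J$ is a function of the integer $s=\sqrt m\sum_{j\in J}x_j\in[-m,m]$. Linear interpolation gives
$$\pi_J=\sum_{j=-m-1}^{m-1}c_j\,\chi(s-j),\qquad|c_j|\le4 .$$
Split the neurons into $2m+1$ equal groups indexed by $j$, and let $T=1000m$. For neuron $i$ in group $j$, take
$$\Delta_i=T(\sqrt m\,\mathbb 1_J,\,-j),\qquad a_i=\frac{(2m+1)c_j}{T\sqrt w}.$$
Set the last coordinate of $a$ to zero. Then $|\Delta_i|\le3Tm$ and $|a|\le1$.

For each $x$, the variable $q_i-T(s-j)$ is $\mathcal N(0,4)$. Therefore
$$(\mathbb E\|\hat y-\pi_J\|^2)^{1/2}\le8(2m+1)/T\le0.024 .$$
Also $|q_i|\le\sqrt2\,(|\Delta_i|+|\theta_i^0+\xi_i|)$, and $\mathbb E|\theta^0_i+\xi_i|^4=O(m^2)$. Markov's inequality gives both the approximation and the stability.

For the lower bound, the parities form an orthonormal basis, so $\sum_J(\pi_J,K\pi_J)=\operatorname{tr}K\le1$. At least half of them satisfy $(\pi_J,K\pi_J)\le2^{1-m}$. For these, $\|g-\pi_J\|\le\frac12$ implies
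$$\tfrac14\le(g,\pi_J)^2\le2^{1-m}\|g\|_K^2 .\qquad∎$$

**Proof of Proposition 5.3**

Let $x=(\cos\alpha,\sin\alpha,\omega)/\sqrt2$, where $\alpha$ is a uniform angle and $\omega$ is an independent uniform unit vector in $\mathbb R^{w-2}$. Write $t=\cos\alpha$.

The update sets the first column of $\Theta_1$ to ones, and sets the second column and the biases to zero. Then $\|\Delta\|_F^2/w\to4$, and $q_i=(t+\langle g_i,\omega\rangle)/\sqrt2$ with independent standard Gaussian vectors $g_i$. The Gaussian operator norm bound gives (S1), and the law of large numbers gives (S2).

Take $a=(1,\dots,1,0)/\sqrt w$, and let $\varphi=\Phi'$. For independent inputs, $\langle\omega,\omega'\rangle\to0$. So the following limits hold in $L^2$, in probability:
$$\hat y\to f:=\frac{t\,\Phi(t)+\varphi(t)}{\sqrt2},\qquad\tau_1\to\Phi(t)\Phi(t'),\qquad\Sigma\to\tfrac12\cos(\alpha-\alpha').$$
The kernels are uniformly bounded. Hence $H^p$ converges to a kernel whose range lies in a fixed finite-dimensional space $\mathcal V$ of polynomials in $\cos\alpha$, $\sin\alpha$ and $\Phi(t)$.

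We claim that $f\notin\mathcal V$. Otherwise, averaging over $\alpha\mapsto-\alpha$ gives a polynomial $Q$ with $\varphi(t)=Q(t,\Phi(t))$ on $[-1,1]$. By analyticity, this holds on $\mathbb R$. Letting $t\to-\infty$ forces $Q(t,0)\equiv0$. Then $\varphi/\Phi$ differs from a polynomial by a quantity that decays faster than any power of $|t|$. This contradicts the expansion
$$\varphi(t)/\Phi(t)=|t|+|t|^{-1}+O(|t|^{-3}),\qquad t\to-\infty .$$

Let $u\ne0$ be the component of $f$ orthogonal to $\mathcal V$, and put $\varepsilon_p=\|u\|/2$. Then $(u,H^pu)\to0$ and $(u,\hat y)\to\|u\|^2$. If $\|g-\hat y\|\le\varepsilon_p$, we obtain
$$\tfrac12\|u\|^2-o(1)\le(u,g)\le\|g\|_{H^p}\,(u,H^pu)^{1/2}.$$
Hence $\|g\|_{H^p}\to\infty$, uniformly over such $g$. ∎
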